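# Gaussian Process Prediction Is Minimax for Every Unimodal Kernel and Every Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cumulative log loss of Bayesian Gaussian process (GP) prediction is controlled by a log determinant of the kernel matrix. This bound applies to competitors in the reproducing kernel Hilbert space, and for them it can be far from optimal. Published optimality results outside that space concern particular kernels and regular covariate distributions.**

**We show that the log determinant is itself a minimax risk. To every stationary kernel with a unimodal spectral density we attach an explicit function class, defined by uniform band-limited approximation. For every finite set of covariates, the minimax cumulative Kullback–Leibler risk over this class, the worst-case risk of the GP predictor, and the log determinant agree up to constant factors. For Gaussian noise, these factors depend only on the dimension. The Matérn, Gaussian and rational quadratic kernels are covered by one proof. We also give a single prior which is rate optimal for all Hölder continuous isotropic kernels of this kind, and we determine the Matérn rate for arbitrary covariate distributions, including those of unbounded support.**

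***Index Terms*—Band-limited approximation, Bayesian prediction, Gaussian process, information consistency, information gain, minimax redundancy, nonparametric statistics.**

## I. Introduction

We study the sequential prediction of responses $y_1,\dots,y_n$ at covariates $x_1,\dots,x_n\in\mathbb R^d$, which we call the *design*. The responses are independent, with $y_i\sim P(\cdot|f(x_i))$ for a known likelihood and an unknown function $f$. Write $P_f$ for their joint law. A prediction strategy is a joint law $Q$ for the responses. Its expected cumulative log loss exceeds that of $P_f$ by the relative entropy $\mathrm D[P_f\|Q]$. Information consistency in the sense of Barron [2] asks that this risk be $o(n)$.

The Bayesian strategy $P_{bs}$ averages $P_f$ over a zero-mean GP prior with covariance function $K$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$, let $\boldsymbol K=(K(x_i,x_j))_{i,j}$, and let $c$ bound the curvature of the negative log likelihood. Seeger, Kakade and Foster [1] proved that, for all responses and all $g\in\mathcal H$,

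$$-\log P_{bs}(y_{\le n})\le-\log P_g(y_{\le n})+\tfrac12\|g\|_K^2+\tfrac12R,\qquad R=\log|\boldsymbol I+c\boldsymbol K|. \tag{1}$$

The *regret term* $R$ needs no metric entropy calculation and is defined for any design. They proposed it as a guide to the choice of a prior.

Inequality (1) does not say whether $R$ has to be paid. Against the competitors it admits, it need not be. For a Matérn kernel of smoothness $\nu$ and uniform covariates on a cube, $R$ has order $n^{d/(2\nu+d)}$, while the unit ball of $\mathcal H$ can be predicted with risk of order $n^{d/(2\nu+2d)}$ [3]. This raises the question of which prediction problem a given kernel solves optimally. A satisfactory answer is a function class determined by the kernel alone, for which $R$ is the right price on every design.

We give such an answer. For every kernel with a unimodal spectral density we define a class $\mathcal F_K$, and prove that

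$$\inf_Q\sup_{f\in\mathcal F_K}\mathrm D[P_f\|Q]\;\asymp\;\sup_{f\in\mathcal F_K}\mathrm D[P_f\|P_{bs}]\;\asymp\;\log|\boldsymbol I+c\boldsymbol K|$$

for all $n$ and all designs. Here $\asymp$ denotes equality up to constant factors. For Gaussian noise the factors depend on $d$ only, so they are uniform in the kernel, the noise level and the positions of the covariates.

Section II defines the class and states this result. Section III develops a frequency representation of $R$, with scaling and comparison inequalities. Section IV treats common kernels, covariates of unbounded support, and unknown kernels. Section V relates the results to earlier work. The longer proofs are in the Appendices.

## II. Main Result

Call a nonnegative integrable function $p$ on $\mathbb R^d$ *unimodal* if each set $\{p>t\}$, $t>0$, is open, convex and symmetric about the origin. Empty sets are allowed. A kernel is unimodal if

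$$K(x,x')=\int e^{\mathrm i\omega^T(x-x')}\lambda(\omega)\,d\omega$$

for a unimodal probability density $\lambda$. In particular, $K(x,x)=1$.

Every isotropic kernel with a nonincreasing spectral density is unimodal, after $\lambda$ is changed on a null set. By Schoenberg's theorem [4], this includes every continuous isotropic correlation function which vanishes at infinity and is valid in all dimensions. Unimodality is preserved by invertible linear changes of the covariates. No smoothness or decay condition is imposed on $\lambda$.

For $0<t\le\infty$, put

$$A_t=\{\lambda>t\},\qquad \tau(t)=\int\min(\lambda,t)\,d\omega=\int_0^t|A_s|\,ds,$$

where $|A|$ is the volume of a set $A$. In reverse water-filling at level $t$, $A_t$ is the retained band and $\tau(t)$ is the mean square distortion [5].

A bounded continuous function has *band* $A$ if its Fourier transform is supported in the closure of $A$. Only the zero function has empty band. Define

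$$\|f\|_*=\sup_{0<t\le\infty}\frac{\inf\{\|f-g\|_\infty: g\text{ has band }A_t/3\}}{\sqrt{\tau(t)}},\qquad \mathcal F_K=\{f:\|f\|_*\le1\}. \tag{2}$$

Up to the factor $3$ in bandwidth, $f$ belongs to $\mathcal F_K$ if it can be approximated *uniformly* with the accuracy that water-filling achieves for the prior process *in mean square*. The case $t=\infty$ gives $\|f\|_\infty\le\|f\|_*$. The class contains nonzero constants, so it is never a subset of $\mathcal H$.

Throughout, $P(y|u)$ is positive and twice continuously differentiable in $u$, with

$$-\partial_u^2\log P(y|u)\le c\quad\text{for all }y,u. \tag{3}$$

For the lower bound the responses must be informative. We require, for some $c_0>0$,

$$\int\Big(\sqrt{P(y|u)}-\sqrt{P(y|u')}\Big)^2dy\ge c_0(u-u')^2\quad\text{for }|u|,|u'|\le1. \tag{4}$$

Logistic regression satisfies these conditions with $c=1/4$ and $c_0=1/30$.

*Theorem 1 (Main Result):* There is a constant $\gamma_d>0$, depending only on $d$, such that the following hold for every unimodal kernel, every $n$ and every design.

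(a) For every $f$ with $\|f\|_*<\infty$,

$$\mathrm D[P_f\|P_{bs}]\le\Big(\tfrac12+700\cdot3^d\|f\|_*^2\Big)R. \tag{5}$$

(b) Under (4), every strategy $Q$, even one given the whole design in advance, satisfies

$$\sup_{f\in\mathcal F_K}\mathrm D[P_f\|Q]\ge\gamma_d\,\frac{c_0}{c}\,R. \tag{6}$$

For Gaussian noise with variance $1/c$, the factor $c_0/c$ can be replaced by $1/2$.

If the design is random, with any joint law, both bounds hold with $\mathrm D$ and $R$ replaced by their expectations. In (6), the supremum is then outside the expectation.

The two parts are proved in Appendices I and III. Together they say that knowing the covariates beforehand, and using any method whatever, improves on the GP predictor by at most a constant factor. The covariates may be repeated, clustered, dependent, heavy-tailed, or confined to a fractal.

The main step is a deterministic inequality. With $\boldsymbol f=(f(x_i))_i$,

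$$\boldsymbol f^T(c^{-1}\boldsymbol I+\boldsymbol K)^{-1}\boldsymbol f\le1400\cdot3^d\,\|f\|_*^2\,\log|\boldsymbol I+c\boldsymbol K|. \tag{7}$$

Thus, on $\mathcal F_K$, the data-fit term of the Gaussian log marginal likelihood is dominated by its complexity term.

To prove (7), we must localize $f$ near an arbitrary design. Compactly supported cutoffs are unavailable when the kernel is analytic. We use instead one minus the posterior variance of an auxiliary band-limited GP. The integral of this cutoff is an effective dimension, and the effective dimensions for the different bands can be summed against $R$.

## III. Analysis of the Regret Term

The lower bound requires us to compare regret terms of different kernels on one design, with no knowledge of their eigenvalues. This section provides the tools.

Fix the design and let $\boldsymbol z_\omega=(e^{\mathrm i\omega^Tx_i})_i$. For any nonnegative integrable $p$, define

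$$\boldsymbol K_p=\int\boldsymbol z_\omega\boldsymbol z_\omega^*\,p(\omega)\,d\omega,\qquad R(p)=\log|\boldsymbol I+c\boldsymbol K_p|,$$

$$\kappa_p(\omega)=\boldsymbol z_\omega^*(c^{-1}\boldsymbol I+\boldsymbol K_p)^{-1}\boldsymbol z_\omega .$$

The product $p\kappa_p$ is the ridge leverage function of [6]. Note that $R(p)$ increases with $p$, and that $\kappa_p\le cn$. We write $p\wedge t=\min(p,t)$.

*Lemma 1:* Let $p,q$ be nonnegative and integrable.

(i) If $p(\cdot-\xi)\le q$, then $\kappa_q(\omega+\xi)\le\kappa_p(\omega)$.

(ii) $R(p+q)\le R(p)+\int\kappa_p\,q\,d\omega$.

(iii) The regret term has the representation

$$R(p)=\int_0^\infty\int_{\{p>t\}}\kappa_{p\wedge t}(\omega)\,d\omega\,dt. \tag{8}$$

*Proof:* The unitary matrix $\boldsymbol U=\operatorname{diag}(\boldsymbol z_\xi)$ satisfies $\boldsymbol z_{\omega+\xi}=\boldsymbol U\boldsymbol z_\omega$. Under the hypothesis of (i), $\boldsymbol U\boldsymbol K_p\boldsymbol U^*\preceq\boldsymbol K_q$, and inversion reverses this order. Statement (ii) is the tangent inequality for the concave function $\log|\cdot|$. For (iii), the matrix $\boldsymbol K_{p\wedge t}$ is absolutely continuous in $t$, with derivative $\int_{\{p>t\}}\boldsymbol z_\omega\boldsymbol z_\omega^*d\omega$. Differentiate its log determinant and integrate over $t$. ∎

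*Theorem 2:* Let $p$ be unimodal. For every design, the following hold.

(a) For all $M\ge1$, $\;R(p(\cdot/M))\le M^dR(p)$.

(b) Suppose that $q\ge0$ satisfies

$$\int_{\{p\le t\}}q\,d\omega\le b\int p\wedge t\,d\omega\quad\text{for all }0<t\le\infty .$$

Then $R(q)\le(3^d+b)R(p)$.

The proof is in Appendix II. Part (b) compares kernels through their spectral tails, without any pointwise ordering of their densities. Part (a), together with $p\le p(\cdot/M)$ and the concavity bound

$$R(\gamma p)\ge\gamma R(p),\qquad0\le\gamma\le1, \tag{9}$$

shows that changing the length scale of a unimodal kernel by a factor $M$ changes $R$ by at most a factor $M^d$.

## IV. Applications to Kernel Classes and Convergence Rates

In this section, $e_\Omega(f)$ denotes the uniform distance from $f$ to the functions with band $\{\|\omega\|<\Omega\}$.

### A. Gaussian and Rational Quadratic Kernels

For $K(r)=\exp(-br^2)$, the spectral density is proportional to $\exp(-\|\omega\|^2/4b)$. The norm (2) is equivalent to

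$$\|f\|_\infty+\sup_{\Omega>0}\,(1+\Omega/\sqrt b)^{-d/2}\,e^{9\Omega^2/8b}\,e_\Omega(f).$$

This defines a class of entire functions which are bounded on $\mathbb R^d$. For Gaussian covariates, the bound $\mathrm E[R]=O((\log n)^{d+1})$ of [1] now applies to this class. For every covariate distribution, $\mathrm E[R]$ is the minimax order, with no logarithmic gap.

For $K(r)=(1+r^2)^{-(d+1)/2}$, the density is proportional to $e^{-\|\omega\|}$. The weight multiplying $e_\Omega(f)$ becomes $(1+\Omega)^{-d/2}e^{3\Omega/2}$, and the class consists of functions analytic in a complex tube.

Both kernels lie outside the hypotheses of the theorem of Widom [7] used in [1].

### B. Matérn Kernels, Arbitrary Covariates

Let $\lambda(\omega)\propto(1+\|\omega\|^2)^{-\nu-d/2}$ with $\nu>0$. Then

$$\|f\|_*\asymp\|f\|_\infty+\sup_{\Omega>0}\Omega^\nu e_\Omega(f).$$

By the classical direct and inverse approximation theorems [8], this is equivalent to the norm of the Hölder–Zygmund space $B^\nu_{\infty,\infty}(\mathbb R^d)$. Membership in $\mathcal H$ requires $\nu+d/2$ square integrable derivatives.

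For these kernels, (8) can be evaluated geometrically. Let $\mathcal D_j$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-j}$, and let $n_U$ count the covariates in a cube $U$.

*Theorem 3:* For every $\nu>0$ and every design,

$$R\asymp\sum_{j\ge0}\sum_{U\in\mathcal D_j}\min\{1,\;c\,n_U4^{-j\nu}\}, \tag{10}$$

with constants depending only on $\nu,d$. If the covariates are independent with any common law $\mu$, then

$$\mathrm E[R]\asymp\sum_{j\ge0}\sum_{U\in\mathcal D_j}\min\{1,\;n\mu(U)4^{-j\nu}\}, \tag{11}$$

with constants depending only on $\nu,d,c$.

This answers the question on unbounded support left open in [1, Sec. IV-D]. Put $\theta=d/(2\nu+d)$. A finite moment of any order above $2\nu$ gives $\mathrm E[R]=O(n^\theta)$, with no density assumption. For a Student density proportional to $(1+\|x\|^2)^{-\nu_2-d/2}$,

$$\mathrm E[R]\asymp\begin{cases}n^\theta,&\nu_2>\nu,\\ n^\theta\log n,&\nu_2=\nu,\\ n^{d/(2\nu_2+d)},&\nu_2<\nu.\end{cases} \tag{12}$$

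These statements are proved in Appendix IV. By Theorem 1, no strategy avoids the slower rates under heavy tails.

### C. Unknown Kernels

A kernel matters only through a coarse description of its spectral tail, and that description is cheap to learn.

Draw an integer $J_1$ with $\Pr(J_1=j)=2^{-|j|}/3$. Draw independent increments with $\Pr(J_{k+1}-J_k=j)=2^{-j-1}$ for $j\ge0$. Given this sequence, use the GP with spectral density

$$3\sum_{k\ge1}4^{-k}\times\big(\text{uniform density on }\{\|\omega\|<2^{J_k}\}\big).$$

Let $P_{un}$ be the Bayesian strategy for this hierarchical prior. The prior depends only on $d$.

*Theorem 4:* Let $K$ be isotropic and unimodal, with $\int\|\omega\|^\varepsilon\lambda(\omega)d\omega<\infty$ for some $\varepsilon>0$. For every design and every $f$,

$$\mathrm D[P_f\|P_{un}]\le C_d(1+\|f\|_*^2)R+C_K\big(1+\log(1+cn)\big),$$

where $R$ and $\|\cdot\|_*$ belong to $K$. The constant $C_d$ depends only on $d$, and $C_K$ only on $K$.

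The proof is in Appendix V. Since $R\ge\log(1+c\operatorname{tr}\boldsymbol K)=\log(1+cn)$, the last term is at most a multiple of $R$ depending on $K$ and $c$. Under (4), one predictor is therefore rate optimal for all these classes on all designs. The classes range from Hölder functions to entire and band-limited ones.

## V. Conclusion

We have identified, for each unimodal kernel, a prediction problem whose minimax risk has the order of the regret term of [1] on every design. The GP predictor attains this risk. The same quantity is twice the information gain used in GP optimization [9], so Theorems 2 and 3 apply there as well.

The closest earlier work is that of van der Vaart and van Zanten [10]. They extended information rates beyond the RKHS for Matérn and Gaussian kernels on a cube, obtaining the optimal power for matched Matérn smoothness and rates up to logarithms for analytic functions. Rosa *et al.* [11] treat Matérn priors on manifolds, and Tang *et al.* [12] give upper bounds, up to logarithms, in terms of Minkowski dimension. Adaptation through a random length scale is studied in [13]. These results describe a design by its dimension. Theorem 1 matches the optimal risk of each individual design, uniformly over kernels. Pathak, Wainwright and Xiao [14] treat general designs for ellipsoidal classes, using estimators adapted to the design law.

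Several of our tools have precedents. Frequency shifts are used to bound exponential sums and their leverage scores in [15], [16], and Theorem 2 builds on that idea. The conversion of posterior variances into a log determinant is standard [9]. Adaptive dyadic partitions for Sobolev classes go back to Birman and Solomyak [17], and the moment threshold $2\nu$ appears for Hölder regression in [18].

Our results concern expected cumulative risk. Unlike (1), the bound (5) does not cover adversarial responses, and it does not control the risk of a single prediction. We have not optimized the dependence on $d$. Spectral densities with nonconvex level sets, such as those of tensor product Matérn kernels, remain to be treated.

## Appendix I
## Proof of the Upper Bound

*Reduction to (7).* Fix $u$, let $y\sim P(\cdot|u)$, and put

$$\Delta_s=\log\frac{P(y|u)}{P(y|u+s)},\qquad Z=-\partial_u\log P(y|u).$$

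By (3), $\Delta_s+\Delta_{-s}\le cs^2$. Both terms have nonnegative expectation, so $0\le\mathrm E\Delta_s\le cs^2$. By concavity, $\Delta_s/s-cs/2$ increases to $Z$ as $s\downarrow0$. Hence $\mathrm EZ=0$. It follows that

$$\mathrm E\Delta_s\le cs^2/2,\qquad \mathrm EZ^2\le c. \tag{13}$$

The first bound uses $\Delta_s\le sZ+cs^2/2$. The second follows from the first by Fatou's lemma, since $\mathrm E\Delta_s=\mathrm E[e^{-\Delta_s}-1+\Delta_s]$.

Now average (1) under $P_f$ and minimize over $g$. This gives

$$\begin{aligned}\mathrm D[P_f\|P_{bs}]&\le\frac R2+\frac12\min_{g\in\mathcal H}\Big\{\|g\|_K^2+c\sum_i(f(x_i)-g(x_i))^2\Big\}\\&=\frac R2+\frac12\boldsymbol f^T\boldsymbol\Sigma^{-1}\boldsymbol f,\end{aligned} \tag{14}$$

where $\boldsymbol\Sigma=c^{-1}\boldsymbol I+\boldsymbol K$. It remains to prove (7).

*Decomposition into bands.* For $k\ge1$, define $t_k$ by $\tau(t_k)=4^{-k}$, and set $t_0=\infty$. Put $S_k=A_{t_k}$. The sets $S_1\subset S_2\subset\cdots$ are nonempty and bounded, and $S_0$ is empty.

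Let $0<\|f\|_*<\infty$. Choose $g_0=0$ and functions $g_k$ with band $S_k/3$ such that $\|f-g_k\|_\infty\le\frac43 2^{-k}\|f\|_*$. Taking successive differences yields

$$f=4\|f\|_*\,h,\qquad h=\sum_{k\ge1}2^{-k}h_k,\qquad\|h_k\|_\infty\le1, \tag{15}$$

where $h_k$ has band $S_k/3$.

*Effective dimensions.* For a kernel $B$ and weights $w_i\ge0$, let $v_{B,w}(x)$ be the posterior variance at $x$ after observations at $x_i$ with Gaussian noise of precision $w_i$. As the minimum mean square error of a linear predictor, it is at most $B(x,x)$, increases with $B$ in the positive semidefinite order, and decreases with $w$.

With $\boldsymbol W=\operatorname{diag}(w)$ and $\boldsymbol M=\boldsymbol W^{1/2}\boldsymbol B\boldsymbol W^{1/2}$, define

$$N(B,w)=\sum_iw_i\,v_{B,w}(x_i)=\operatorname{tr}\boldsymbol M(\boldsymbol I+\boldsymbol M)^{-1}.$$

This is concave in $B$, and $N(aB,w/a)=N(B,w)$ for $a>0$.

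For $\alpha\in\mathbb R^n$, write

$$\alpha(g)=\sum_i\alpha_ig(x_i),\qquad\hat\alpha(\omega)=\sum_i\alpha_ie^{\mathrm i\omega^Tx_i},\qquad|\alpha|=(|\alpha_i|)_i .$$

*Lemma 2:* Let $A$ be nonempty, bounded, open, convex and symmetric. Let $B_A$ be the kernel whose spectral density is uniform on $A$. If $g$ has band $A$ and $\|g\|_\infty\le1$, then

$$|\alpha(g)|\le2N(B_A,|\alpha|)+\frac1{4|A|}\int_{3A}|\hat\alpha|^2d\omega .$$

*Proof:* Take $w=|\alpha|$ and abbreviate $N=N(B_A,w)$. The cutoff $\zeta=1-v_{B_A,w}$ takes values in $[0,1]$. Explicitly,

$$\zeta(x)=\boldsymbol b(x)^T\boldsymbol W^{1/2}(\boldsymbol I+\boldsymbol M)^{-1}\boldsymbol W^{1/2}\boldsymbol b(x),\qquad\boldsymbol b(x)=(B_A(x,x_i))_i .$$

Thus $\zeta$ has band $2A$. Plancherel's identity gives $\int\boldsymbol b\boldsymbol b^Tdx=(2\pi)^d\boldsymbol B_A/|A|$, so

$$\|g\zeta\|_2^2\le\int\zeta\,dx=(2\pi)^dN/|A|.$$

The product $g\zeta$ has band $3A$. By Fourier inversion and the Cauchy–Schwarz inequality,

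$$|\alpha(g\zeta)|\le\Big(\frac N{|A|}\int_{3A}|\hat\alpha|^2\Big)^{1/2}\le N+\frac1{4|A|}\int_{3A}|\hat\alpha|^2 .$$

The remainder satisfies $|\alpha(g(1-\zeta))|\le\sum_iw_iv_{B_A,w}(x_i)=N$. ∎

*Lemma 3:* Let $\beta>0$. For $k\ge1$, let $K_k\preceq K$ be kernels with $K_k(x,x)=4^{-k}/\beta$. Then

$$\sum_{k\ge1}N(K_k,\beta2^k|\alpha|)\le2R+2\beta\|\alpha\|^2/c .$$

*Proof:* Put $u_{k,i}=\beta2^k|\alpha_i|$ and $w_{k,i}=\min(c,u_{k,i})$ for $k\ge1$, and let $w_0=0$. By monotonicity of the posterior variance,

$$N(K_k,u_k)\le\sum_iu_{k,i}\min\{v_{K,w_k}(x_i),\,4^{-k}/\beta\}.$$

We split the pairs $(k,i)$ into two groups.

If $u_{k,i}\le c$, then $u_{k,i}\le2(w_{k,i}-w_{k-1,i})$. The function $\Phi(w)=\log|\boldsymbol I+\boldsymbol K^{1/2}\boldsymbol W\boldsymbol K^{1/2}|$ is increasing and concave, with partial derivatives $v_{K,w}(x_i)$. These pairs therefore contribute at most

$$2\sum_k\nabla\Phi(w_k)^T(w_k-w_{k-1})\le2\sum_k\big(\Phi(w_k)-\Phi(w_{k-1})\big)\le2R .$$

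If $u_{k,i}>c$, then $2^{-k}<\beta|\alpha_i|/c$, and the pair contributes at most $2^{-k}|\alpha_i|$. For each $i$, the resulting geometric series is at most $2\beta\alpha_i^2/c$. ∎

*Proof of (7).* For $k\ge1$, let $K_k$ have spectral density $\int_{t_{k+1}}^{t_k}1_{A_s/3}\,ds$. This density is at most $\lambda$, so $K_k\preceq K$. Its mass is

$$m_k=3^{-d}(4^{-k}-4^{-k-1})=4^{-k}/\beta,\qquad\beta=\tfrac43\,3^d .$$

For $s\in(t_{k+1},t_k)$, the function $h_k$ has band $A_s/3$. Apply Lemma 2 to $h_k$, the set $A_s/3$ and the vector $2^{-k}\alpha$. Average over $s$ with probability density $|A_s/3|/m_k$. The kernels $B_{A_s/3}$ average to $K_k/m_k$, so concavity of $N$ gives

$$2^{-k}|\alpha(h_k)|\le2N(K_k,\beta2^k|\alpha|)+\frac\beta4\int_{t_{k+1}}^{t_k}\int_{A_s}|\hat\alpha|^2\,d\omega\,ds .$$

Sum over $k$. Since $\int_0^\infty\int_{A_s}|\hat\alpha|^2d\omega\,ds=\alpha^T\boldsymbol K\alpha$, Lemma 3 yields

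$$|\alpha(h)|\le4R+4\beta\,\alpha^T\boldsymbol\Sigma\alpha\qquad\text{for every }\alpha .$$

The choice $\alpha=\boldsymbol\Sigma^{-1}\boldsymbol h/(8\beta)$ gives $\boldsymbol h^T\boldsymbol\Sigma^{-1}\boldsymbol h\le64\beta R$. By (15), and because $1024\beta\le1400\cdot3^d$, this proves (7) and Theorem 1(a). ∎

## Appendix II
## Proof of Theorem 2

In this appendix, $A_t$ and $\tau$ are formed from $p$. Recall that $p\wedge t=\int_0^t1_{A_s}ds$.

(a) Let $\omega\in A_t$. For $s\le t$, convexity gives $A_s+(M-1)\omega\subset MA_s$. Hence the translate of $p\wedge t$ by $(M-1)\omega$ is at most $p(\cdot/M)\wedge t$. By Lemma 1(i),

$$\kappa_{p(\cdot/M)\wedge t}(M\omega)\le\kappa_{p\wedge t}(\omega).$$

Insert this into (8) for $p(\cdot/M)$. The change of variables contributes $M^d$.

(b) Let $\kappa=\kappa_{p(\cdot/3)}$ and $\bar\kappa(t)=\sup_{A_t}\kappa$, with $\bar\kappa(t)=0$ if $A_t$ is empty. For $\omega,\xi\in A_t$ and $s\le t$, we have $A_s+\omega-\xi\subset3A_s$. Lemma 1(i) gives $\kappa(\omega)\le\kappa_{p\wedge t}(\xi)$. By (8),

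$$\int_0^\infty|A_t|\,\bar\kappa(t)\,dt\le R(p). \tag{16}$$

For $z>0$, the set $\{t:\bar\kappa(t)>z\}$ is an interval from $0$ to some $t_z\in[0,\infty]$. If $t>t_z$, then $\{\kappa>z\}$ is disjoint from $A_t$. The hypothesis and continuity of $\tau$ imply

$$\int_{\{\kappa>z\}}q\le b\,\tau(t_z)=b\int_0^\infty|A_t|\,1_{\{\bar\kappa(t)>z\}}\,dt .$$

For $t_z=\infty$, this follows from the hypothesis at $t=\infty$. Integrating over $z$ and using (16) gives $\int\kappa q\le bR(p)$. By Lemma 1(ii) and part (a),

$$R(q)\le R(p(\cdot/3))+\int\kappa q\le(3^d+b)R(p).\qquad∎$$

## Appendix III
## Proof of the Lower Bound

We construct priors supported on $\mathcal F_K$ which do not depend on the design.

*Step densities.* Let $T_1\subset T_2\subset\cdots$ be nonempty, bounded, open, convex and symmetric, and let $T_0$ be empty. Their *step density* is

$$p=3\sum_{k\ge1}4^{-k}\,1_{T_k}/|T_k| .$$

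For every $0<t\le\infty$, there is $k\ge0$ such that

$$\{p>t\}=T_k,\qquad\int p\wedge t\ge4^{-k}. \tag{17}$$

Indeed, take the smallest $k$ with $3\sum_{l>k}4^{-l}/|T_l|\le t$. Then $p>t$ exactly on $T_k$, and the terms with $l>k$ sum to at most $p\wedge t$. In particular, $p$ is unimodal.

Now let $p$ be the step density of the sets $S_k$ from Appendix I. Outside $S_k$ we have $\lambda=\lambda\wedge t_k$, so the mass of $\lambda$ there is at most $4^{-k}$. Both parts of Theorem 2 give

$$R\le(3^d+1)R(p)\le(3^d+1)(6d)^d\,R(p(6d\,\cdot)). \tag{18}$$

*A cube inside $\mathcal F_K$.* Fix a real even Schwartz function $\phi$ whose Fourier transform is supported in $(-1,1)^d$ and is a positive constant on $[-\frac12,\frac12]^d$. Normalize it so that $\sum_{m\in\mathbb Z^d}|\phi(x-\pi m)|\le1$ for all $x$.

By Auerbach's lemma, a symmetric convex body lies between a parallelepiped and its dilate by $d$. Choose matrices $L_k$ such that $V_k=L_k[-1,1]^d$ satisfies $V_k\subset\overline{S_k}/3\subset dV_k$. Put

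$$\psi_{k,m}(x)=2^{-k-1}\phi(L_k^Tx-\pi m).$$

This function has band $S_k/3$.

Every finite sum $f=\sum\vartheta_{k,m}\psi_{k,m}$ with $|\vartheta_{k,m}|\le1$ lies in $\mathcal F_K$. To see this, let $t_{k+1}<t\le t_k$. The levels up to $k$ have band $A_t/3$, and the remaining levels sum to at most $2^{-k-1}\le\sqrt{\tau(t)}$ in absolute value.

The function $z\mapsto\sum_i\alpha_i\phi(L_k^Tx_i-z)$ has band $[-1,1]^d$. The sampling theorem and Plancherel's identity therefore give, with $a_d>0$ depending only on $d$,

$$\sum_m\alpha(\psi_{k,m})^2\ge\frac{3a_d4^{-k}}{|V_k/2|}\int_{V_k/2}|\hat\alpha|^2\ge\frac{3a_d4^{-k}}{|S_k|}\int_{S_k/(6d)}|\hat\alpha|^2 .$$

Consequently the matrix $\boldsymbol G=\big(\sum_{k,m}\psi_{k,m}(x_i)\psi_{k,m}(x_j)\big)_{i,j}$ dominates $a_d\boldsymbol K_{p(6d\,\cdot)}$. By (9) and (18),

$$\log|\boldsymbol I+c\pi^{-2}\boldsymbol G|\ge\gamma_dR \tag{19}$$

for some $\gamma_d>0$.

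*The Bayes risk.* Retain a finite set $F$ of indices $(k,m)$. Let $\boldsymbol\psi_i$ collect the values of these functions at $x_i$, and let $\boldsymbol G_F=(\boldsymbol\psi_i^T\boldsymbol\psi_j)_{i,j}$. Give the coefficients independent densities $\cos^2(\pi\vartheta/2)$ on $[-1,1]$. Each has Fisher information $\pi^2$.

The van Trees inequality [19] bounds the Bayes mean square error for a linear functional $\boldsymbol a^T\boldsymbol\vartheta$ below by $\boldsymbol a^T\boldsymbol J^{-1}\boldsymbol a$. Here $\boldsymbol J$ is the sum of the prior information matrix and the mean information matrix of the data. With (13), it gives

$$\mathrm E\operatorname{Var}(f(x_i)|y_{<i})\ge s_i:=\boldsymbol\psi_i^T\Big(\pi^2\boldsymbol I+c\sum_{j<i}\boldsymbol\psi_j\boldsymbol\psi_j^T\Big)^{-1}\boldsymbol\psi_i .$$

Given $y_{<i}$, let $u,u'$ be independent posterior draws of $f(x_i)$, and let $Q_i=Q(\cdot|y_{<i})$. Relative entropy dominates squared Hellinger distance, and a mean minimizes expected squared distance in a Hilbert space. Conditionally on $y_{<i}$, (4) therefore gives

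$$\mathrm E\,\mathrm D[P(\cdot|u)\|Q_i]\ge\tfrac12\mathrm E\big\|\sqrt{P(\cdot|u)}-\sqrt{P(\cdot|u')}\big\|_2^2\ge c_0\operatorname{Var}(f(x_i)|y_{<i}).$$

By the chain rule and the rank-one determinant identity,

$$\mathrm E_f\mathrm D[P_f\|Q]\ge c_0\sum_is_i\ge\frac{c_0}c\sum_i\log(1+cs_i)=\frac{c_0}c\log|\boldsymbol I+c\pi^{-2}\boldsymbol G_F| . \tag{20}$$

For Gaussian noise, the left side of (20) is at least the mutual information between $\boldsymbol f$ and the responses. By [20], this equals $\frac12\int_0^c\operatorname{mmse}(s)\,ds$, where $\operatorname{mmse}(s)$ is the total Bayes mean square error for $\boldsymbol f$ at noise variance $1/s$. The van Trees inequality gives

$$\operatorname{mmse}(s)\ge\operatorname{tr}\boldsymbol G_F(\pi^2\boldsymbol I+s\boldsymbol G_F)^{-1}.$$

Integration yields (20) with $1/2$ in place of $c_0/c$.

Let $F$ increase to the full index set and apply (19). For a random design, first average (20) over the design and then use monotone convergence. This proves Theorem 1(b). ∎

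## Appendix IV
## The Matérn Class

Let $s=\nu+d/2$, and write a level $t<\lambda(0)$ as $t=\lambda(0)r^{-2s}$. Fix $j\ge0$ and suppose that $2^j<r\le2^{j+1}$. Then $\lambda\wedge t\asymp(4^j+\|\omega\|^2)^{-s}$. The corresponding squared RKHS norm is comparable to $4^{j\nu}\|g(2^{-j}\cdot)\|_{H^s}^2$, where $H^s$ is the Sobolev space. As in (14),

$$\kappa_{\lambda\wedge t}(\omega)\asymp\min_g\Big\{4^{j\nu}\|g(2^{-j}\cdot)\|_{H^s}^2+c\sum_i|e^{\mathrm i\omega^Tx_i}-g(x_i)|^2\Big\},$$

with complex $g$ allowed. We claim that, for $\omega\in A_t$,

$$\kappa_{\lambda\wedge t}(\omega)\asymp\sum_{U\in\mathcal D_j}\min\{4^{j\nu},\,cn_U\}. \tag{21}$$

For the upper bound, call $U$ heavy if $cn_U\ge4^{j\nu}$. Take a smooth $\chi$ with values in $[0,1]$ which equals one on the heavy cubes, vanishes beyond distance $2^{-j}$ from them, and has derivatives of order $l$ bounded by $C_l2^{jl}$. Set $g(x)=\chi(x)e^{\mathrm i\omega^Tx}$. Since $\|\omega\|\le2^{j+1}$, the norm term is $O(4^{j\nu})$ per heavy cube. The error vanishes on heavy cubes and is at most $cn_U$ on any other cube.

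For the lower bound, Sobolev embedding on each cube gives

$$\sum_{U\in\mathcal D_j}\sup_U|g|^2\le C\|g(2^{-j}\cdot)\|_{H^s}^2 .$$

For each $U$, either $\sup_U|g|\ge1/2$ or the error on $U$ is at least $cn_U/4$. This proves (21).

The integral of $|A_t|$ over the levels associated with $j$ is comparable to $4^{-j\nu}$. Inserting (21) into (8) proves (10).

For independent covariates, $n_U$ is binomial. Jensen's inequality gives the upper bound in (11). For the lower bound, put $a=c4^{-j\nu}\le c$ and use

$$\mathrm E\min(1,an_U)\ge1-\mathrm Ee^{-an_U}\ge1-\exp\big(-n\mu(U)(1-e^{-a})\big).$$

This proves Theorem 3. ∎

To obtain the stated rates, consider a unit cube $U$ with $z=n\mu(U)$. Its contribution to (11), including all subcubes, is at most

$$\sum_{j\ge0}\min(2^{jd},z4^{-j\nu})\asymp\min(z,z^\theta).$$

This order is attained if the density varies by a bounded factor on $U$. Hence $\mathrm E[R]\le Cn^\theta\sum_{U\in\mathcal D_0}\mu(U)^\theta$. If $\mu$ has a moment of order $a>2\nu$, the sum is finite by Hölder's inequality, because $a\theta/(1-\theta)>d$.

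The Student density varies by a uniformly bounded factor on unit cubes. With $\rho=n^{1/(2\nu_2+d)}$, we obtain

$$\mathrm E[R]\asymp n^\theta\int_{\|x\|\le\rho}(1+\|x\|)^{-(2\nu_2+d)\theta}dx+n\rho^{-2\nu_2},$$

which evaluates to (12).

## Appendix V
## Proof of Theorem 4

The set $S_k$ is now a ball, of radius $r_k$ say. Put $j_k=\lceil\log_2r_k\rceil$ and $m=\lceil\log_4(1+cn)\rceil$. Then

$$cn4^{-m}\le\frac{cn}{1+cn}\le\log(1+cn)\le R. \tag{22}$$

Let $\mathcal E$ be the event that $J_k=j_k$ for all $k\le m$.

*Cost of the event.* At least half the mass of $\lambda\wedge t_k$ lies outside the ball of radius $r_k/2$. The moment assumption and Markov's inequality give $r_k\le C4^{k/\varepsilon}$, with $C$ depending on $K$. Therefore

$$-\log\Pr(\mathcal E)=\log3+(|j_1|+j_m-j_1+m-1)\log2\le C_Km .$$

*Regret term on the event.* Let $p^\circ$ be the step density of the balls with radii $2^{j_k}$. These balls lie in $2S_k$. For $t_{k+1}<t\le t_k$, the mass of $p^\circ$ outside $2A_t$ is thus at most $4^{-k}\le4\tau(t)$. Theorem 2, applied to $\lambda(\cdot/2)$, gives $R(p^\circ)\le(3^d+4)2^dR$.

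On $\mathcal E$, the random spectral density $p'$ is at most $p^\circ$ plus a function of mass $4^{-m}$. By Lemma 1(ii), the bound $\kappa\le cn$, and (22), we get $R(p')\le C_dR$.

*Quadratic term on the event.* Let $g$ be the part of $f$ given by the first $m$ terms in (15). By (17), its norm (2) relative to $p'$ is at most $4\|f\|_*$. Also $\|f-g\|_\infty\le4\|f\|_*2^{-m}$. With $\boldsymbol\Sigma'=c^{-1}\boldsymbol I+\boldsymbol K_{p'}$, inequalities (7) and (22) yield

$$\boldsymbol f^T\boldsymbol\Sigma'^{-1}\boldsymbol f\le2\boldsymbol g^T\boldsymbol\Sigma'^{-1}\boldsymbol g+2cn\|f-g\|_\infty^2\le C_d\|f\|_*^2R .$$

By (14), every GP strategy arising on $\mathcal E$ has risk at most $C_d(1+\|f\|_*^2)R$. By convexity, so does their conditional mixture. Since $P_{un}$ dominates $\Pr(\mathcal E)$ times that mixture, adding $-\log\Pr(\mathcal E)$ proves the theorem. ∎
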